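\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Examples}[Theorem]{Examples}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dv}{\operatorname{div}}

\title{Approximate Walrasian equilibrium in almost-linear time\\ for gross-substitutes sell orders of small support}
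\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of clearing a batch of $m$ sell orders. Each order sells a single token, involves at most $k$ tokens, and responds to prices by an arbitrary continuous rule satisfying weak gross substitutability. The rule is known only through evaluations. If amounts and Lipschitz constants are at most $U$, we compute prices at which no token has a deficit above $\eps$, using
$m^{1+o(1)}(k\log(mU/\eps))^{O(1)}$
evaluations and real arithmetic operations in expectation. If every token is tied to a numeraire by market orders of size at least $1/U$ in both directions, we obtain the equilibrium prices themselves within relative error $\eps$, with no Lipschitz assumption. Under the same bounds on amounts and Lipschitz constants, the first result covers Walraswap batches with external two-token market makers, and Arrow--Debreu economies with arbitrary gross-substitutes demands on fewer than $k$ goods per consumer. The algorithm is a path-following method that needs neither a utility function nor a barrier.
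\end{abstract}

\section{Introduction}

A uniform-price batch exchange collects orders during a block and settles them all at one vector of token prices. SPEEDEX \cite{Speedex} treats each batch as an Arrow--Debreu market. Ramseyer, Goyal, Goel and Mazi\`eres \cite{Augmenting} add automated market makers (AMMs) to the batch. Yuhjtman's Walraswap \cite{Walraswap} incorporates independent external AMMs by replacing each with a virtual agent. The computational side of all three designs rests on weak gross substitutability (WGS), and all three need a new equilibrium for every block.

When each participant trades two tokens, the equilibria solve a convex program descended from that of Devanur, Garg and V\'egh \cite{DGV}; see \cite[\S 5]{Augmenting} and \cite[\S 7]{Walraswap}. Yuhjtman leaves the design of a solver open, and warns that agents trading more than two tokens could make the computation much harder \cite[\S 2.1]{Walraswap}. How much more does it cost to clear a batch than to read it? We show that, for WGS orders that sell one token and involve at most $k$, the cost of reaching accuracy $\eps$ is
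\begin{equation}\label{eq:time}
 m^{1+o(1)}\,\big(k\log(mU/\eps)\big)^{O(1)}.
\end{equation}
Here $m$ is the number of orders and $U$ bounds their amounts and Lipschitz constants. The precise statement is Theorem \ref{thm:main}. The total number of tokens is unrestricted, and the orders are black boxes. Since $U$ enters logarithmically, the orders may be extremely steep, as continuous approximations of limit orders are.

The same question is a basic one for WGS exchange economies given by demand oracles. T\^atonnement and auction algorithms \cite{CMV}, \cite{GHV} have bounds polynomial in $1/\eps$. The ellipsoid method \cite{CPV} and the ascending-price algorithm of Bei, Garg and Hoefer \cite{BGH} are polynomial in $\log(1/\eps)$, with bounds far from linear in the size of the market. For linear utilities, Ye's interior point method takes $O(n^4\log(1/\eps))$ operations with $n$ goods and agents \cite{Ye}. Recently Jiang, Li, Sidford and Zhang \cite{JLSZ} minimized sums of $m$ convex functions, each depending on two of $n$ variables, in time $\widetilde O(m+n\sqrt m)$. They assume access to self-concordant barriers and apply the result to linear Fisher markets. Almost-linear algorithms are known for minimum-cost flow \cite{Chen}, \cite{Wice} and for stationary distributions of Markov chains \cite{Cohen}; the latter problem is the special case of ours in which all orders are market orders. We know of no published almost-linear, high-accuracy bound for general WGS orders, even when $k=2$.

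Three limitations should be kept in mind. The bound is almost linear only when $k$ and $\log(U/\eps)$ are $m^{o(1)}$. Supply functions that sell several tokens at once are not covered in general, although consumers with arbitrary endowments are (Corollary \ref{cor:AD}). Finally, we count real arithmetic operations, and make no claim about bit complexity or practical speed.

\subsection{Structure of the paper and by-products}

Section \ref{sec:orders} shows that a sell order becomes a monotone map in the square roots of the prices. This map need not be a gradient. Section \ref{sec:geometry} measures approximate responses by Fitzpatrick's function \cite{Fitzpatrick}, and shows that the price changes an order tolerates are described, up to a factor $k^{O(1)}$, by a weighted graph on its tokens. Small submodular functions are approximated by graphs in a related way by Axiotis et al.\ \cite{Axiotis}.

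Section \ref{sec:local} contains a by-product that does not mention markets. A monotone Lipschitz system of bounded degree is solved to constant accuracy \emph{in every equation}, in time almost linear in its dimension and the $\ell_1$ norm of a solution. The algorithm is a recursive form of Nemirovski's mirror-prox method \cite{Nemirovski}. Section \ref{sec:network} applies it to networks. There the cuts of a static congestion approximator serve as coordinates, as they do in Wice's minimum-cost flow algorithm \cite{Wice}. Income effects add a nonsymmetric term, which is controlled because traded value forms a circulation; compare the role of Eulerian graphs in \cite{Cohen}.

Section \ref{sec:path} gives the path-following method. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:applications} applies it.

\begin{notation} $ $

\noindent $\bullet$ $\PP_n=(\R_{>0})^n$. Products, quotients and logarithms of vectors are coordinatewise, and $x(S)=\sum_{i\in S}x_i$. An unmarked norm is Euclidean.

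\noindent $\bullet$ We assume $k\ge2$. For $B\ge0$, $A\lesssim B$ means $A\le k^{O(1)}B$.

\noindent $\bullet$ For a pair $d=(x,f)$ of vectors, $q(d)=\langle x,f\rangle$. A set of pairs is \emph{monotone} if $q(d-d')\ge0$ for any two members. A map is monotone if its graph is.

\noindent $\bullet$ An \emph{operation} is an arithmetic operation, comparison, exponential or logarithm on real numbers, a random choice, or an evaluation of one order.
\end{notation}

\section{Sell orders}\label{sec:orders}

As in \cite{Walraswap}, positive components are amounts sold and negative components are amounts bought.

\begin{Definition}[Sell order]\label{def:order}
A \emph{sell order} with support $I$ and sold token $s\in I$ is a continuous map $\varphi:\PP_n\to\R^n$ that depends only on the prices in $I$, vanishes outside $I$, and satisfies:

(0) $\varphi(\lambda p)=\varphi(p)$ for $\lambda>0$.

(1) $p\cdot\varphi(p)=0$.

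(2) $\varphi_j\le0$ for $j\ne s$.

(3) (WGS) If $p\le p'$ and $p_i=p'_i$, then $\varphi_i(p')\le\varphi_i(p)$.

\noindent Its \emph{amount} is $\sup\varphi_s$. It is \emph{$U$-Lipschitz} if each $g_j(p)=-p_j\varphi_j(p)/p_s$, the amount of $s$ spent on $j\ne s$, satisfies $|g_j(p)-g_j(p')|\le U\|\log(p/p')\|_\infty$.
\end{Definition}

\begin{Examples}\label{ex:orders} $ $

(I) A \emph{market order} sells a fixed amount of $s$ for one token $j$. The product-maximizing AMM of \cite[Examples 2.8]{Walraswap} is a sum of two opposite market orders.

(II) If $g\ge0$ is continuous and nonincreasing, selling $g(p_j/p_s)$ units of $s$ for $j$ is a sell order. Every pairwise WGS supply function is a sum of two such orders, one for each direction of trade.

(III) Let $x(p,b)\ge0$ be a continuous demand at prices $p$ and income $b$, homogeneous of degree zero, with $p\cdot x(p,b)=b$. Call it a \emph{WGS demand} if each $x_j$ is nondecreasing in $b$ and in the other prices. For a new token $s$, selling one unit of $s$ for the bundle $x(p,p_s)$ is a sell order.
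\end{Examples}

\subsection{Root prices}

We work with \emph{root prices} $v=\sqrt p$ and the supplied values $\psi_i(v)=v_i^2\varphi_i(v^2)$. The map $\psi$ is homogeneous of degree two, its coordinates sum to zero, and $\psi_i$ is nonincreasing in $v_j$ for $j\ne i$.

\begin{Lemma}[Comparison]\label{lem:comparison}
If $v\ge v'$ on $S$ and $v\le v'$ outside $S$, then $\psi(v)(S)\ge\psi(v')(S)$.
\end{Lemma}

\begin{proof}
Raising coordinates in $S$ cannot increase $\psi(S^c)=-\psi(S)$. Lowering coordinates outside $S$ cannot decrease $\psi(S)$.
\end{proof}

Normalize $v_s=1$. The \emph{reduced response} is the map $R_j(v)=\psi_j(v)/v_j\le0$, with arguments and values indexed by $I\setminus\{s\}$. When an $s$-coordinate is needed, it is $1$ for a price vector, $0$ for a change of prices, and minus the sum of the other coordinates for a trade vector such as $R(v)$.

\emph{Centering at} a price vector $\xi$ means replacing $\psi(v)$ by $\psi(\xi v)$. This change of units divides prices by $\xi$ and multiplies trades by $\xi$. It preserves $q$ and Definition \ref{def:order}.

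A \emph{gap} of a vector indexed by $I$ is a pair $a<b$ of consecutive values of its coordinates. We name it by the set $S$ of coordinates that are at least $b$. Its \emph{piece} is $(b-a)\one_S$, taken modulo constant vectors. A vector is the sum of its pieces, modulo constants. For a price vector $v$, the \emph{width} of the gap is $\log(b/a)$, and we put
$$\pi_S(v)=\psi\big(v/\sqrt{ab}\big)(S).$$
To \emph{narrow} a gap, we rescale the side not containing $s$ so that the width decreases and stays positive. The other widths do not change. By Lemma \ref{lem:comparison}, narrowing any gap cannot increase any $\pi_S$.

\begin{Lemma}\label{lem:level}
For every trade vector $\beta$,
\begin{equation}\label{eq:level}
 \langle v-\one,R(v)-\beta\rangle=\sum_{\text{gaps of }v}(b-a)\big(\pi_S(v)-\beta(S)\big).
\end{equation}
In particular, $R$ is monotone.
\end{Lemma}

\begin{proof}
The left side is $\sum_{i\in I}(1-1/v_i)\psi_i(v)-\sum_{i\in I}(v_i-1)\beta_i$. Sum by parts and use $1/a-1/b=(b-a)/(ab)$. If $\beta=R(\one)=\psi(\one)$, every term is nonnegative by Lemma \ref{lem:comparison}. Since we may center at any point, $R$ is monotone.
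\end{proof}

The next lemma is the main place where we use that only one token is sold.

\begin{Lemma}\label{lem:narrow}
Let $v$ have coordinates in $[1/2,2]$, and obtain $v'$ by narrowing its gap $S$ from width $t$ to width $t'$. Then
$$\|R(v)-R(v')\|_1+(t-t')\,|\pi_S(v)|\lesssim\pi_S(v)-\pi_S(v').$$
\end{Lemma}

\begin{proof}
Let $A$ be the side not containing $s$, and let $\kappa=e^{t-t'}$. Rename the two vectors $v^+,v^-$ so that $v^+=\kappa v^-$ on $A$. Put $P^\pm=-\psi(v^\pm)(A)\ge0$ and $E=\kappa P^--P^+$. By Lemma \ref{lem:comparison}, $P^+\le P^-$, so $E\ge(\kappa-1)P^-$. The right side of the claim is $E/(ab)$ if $A=S$, and $E/(\kappa ab)$ otherwise. This bounds the second term on the left.

Outside $A$, all the $\psi_i$ move in the same direction, by a total of $P^--P^+\le E$. For $j\in A$, WGS and homogeneity give $|\psi_j(v^+)|\le\kappa^2|\psi_j(v^-)|$. Hence
$$\sum_{j\in A}v_j^+\,|R_j(v^+)-R_j(v^-)|=\sum_{j\in A}\Big||\psi_j(v^+)|-\kappa|\psi_j(v^-)|\Big|\le(\kappa^2P^--P^+)+\kappa(\kappa-1)P^-,$$
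which is at most $(1+2\kappa)E$.
\end{proof}

\section{The geometry of approximate responses}\label{sec:geometry}

An \emph{agent} is a sell order together with a price domain
$D=\{\xi:\xi_i\le r\xi_j\ \forall i,j\in I\}$, where $\xi_s=1$ and $1<r\le1.1$. Its \emph{graph} is
$$\GG=\{(\xi,R(\xi)+\nu):\ \xi\in D,\ \nu\text{ in the outer normal cone of $D$ at }\xi\}.$$
A continuous monotone map plus the normal cone of a closed convex domain is maximal monotone \cite{Rockafellar}.

\begin{Definition}
For a pair $w=(\xi,\beta)$, the \emph{Fitzpatrick function with origin $w$} is
$$F_w(x,f)=\sup_{w+(z,h)\in\GG}\ \big[\langle x,h\rangle+\langle z,f\rangle-\langle z,h\rangle\big].$$
\end{Definition}

We use three properties.

(F1) $F_w$ is convex and $F_w(d)\ge q(d)$, with equality if $w+d\in\GG$ \cite{Fitzpatrick}.

(F2) $F_w(d)-q(d)=\sup_{g\in\GG}[-q(w+d-g)]$ depends only on $w+d$. Consequently
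$$F_{w+e}(d)+F_{w+e}(-d)=F_w(e+d)+F_w(e-d)-2q(e).$$

(F3) $F_w(x,f)$ is finite exactly when $\xi+x\in D$. In that case the supremum may be restricted to $\nu=0$.

\medskip
Thus $F_w(0)$ measures how far $\beta$ is from the response at $\xi$. The sublevel sets of $F_w$ describe how much $w$ can be perturbed.

\begin{Proposition}\label{prop:geometry}
There is $C_k=k^{O(1)}$, $C_k\ge1$, with the following property. Let $w=(\xi,\beta)$ satisfy $F_w(0)\le\tau$, where $\tau>0$. Center at $\xi$ and put $\XX=\{x:F_w(x,0)\le2\tau\}$.

(a) If $w+(z,h)\in\GG$ and $\langle z,h\rangle\le2\tau$, then $z\in C_k\XX$.

(b) Let $\mathcal E\subset\XX$ be compact and nonempty, and put $d_{ij}=\max_{x\in\mathcal E}(x_i-x_j)$. Every $x$ with $x_i-x_j\le d_{ij}$ for all $i,j\in I$ lies in $C_k\XX$.

(c) Suppose $|I|=2$, or $\one+\ee_j/20\in D$ for all $j\ne s$. If $w+(z,h)\in\GG$, then $|\beta_j|z_j^2\lesssim\langle z,h\rangle+2\tau$ for every $j\ne s$.
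\end{Proposition}

\begin{proof}
For $v\in D$ put $\Theta(v)=\langle v-\one,R(v)-\beta\rangle+2\tau$. Then $\Theta(v)\ge\tau$. If $w+(z,h)\in\GG$, then $\Theta(\one+z)\le\langle z,h\rangle+2\tau$, because $\langle z,\nu\rangle\ge0$. After centering, ratios of coordinates in $D$ are at most $1.21$. So a gap of width $t$ has $t<1$ and $t/2\le b-a\le2t$.

Let $v^{S,t}$ be the price vector whose only gap is $S$, of width $t$. Write $\pi(S,t)=\pi_S(v^{S,t})$. By (\ref{eq:level}),
\begin{equation}\label{eq:lower}
 \pi(S,t)-\beta(S)\ge-2\tau/t\qquad\text{whenever }v^{S,t}\in D.
\end{equation}
Now let $S$ be a gap of $v\in D$, of width $t$. Since $D$ is defined by bounds on ratios, $v^{S,t'}\in D$ for all $0<t'\le t$. Also $\pi_S(v)\ge\pi(S,t)$ by Lemma \ref{lem:comparison}. Hence every term of (\ref{eq:level}) is at least $-4\tau$, and so every term is $\lesssim\Theta(v)$:
\begin{equation}\label{eq:upper}
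 \pi(S,t)-\beta(S)\le\pi_S(v)-\beta(S)\lesssim\Theta(v)/t.
\end{equation}
Apply Lemma \ref{lem:narrow} to $v^{S,t}$ and $v^{S,t/2}$. With (\ref{eq:lower}) and (\ref{eq:upper}) it gives
\begin{equation}\label{eq:carrier}
 t^2\big(|\pi(S,t)|+|\beta(S)|\big)\lesssim\Theta(v).
\end{equation}

\emph{Claim: if $\bar v\in D$ and $\Theta(\bar v)\le4\tau$, every piece of $\bar v$ lies in $k^{O(1)}\XX$.}

Let $S$ be a gap of $\bar v$, of width $t$ and with piece $x$. Take any $v\in D$. One at a time, narrow each gap of $v$ wider than $t/(2k)$ to that width, and call the result $v'$. Just before a gap $S'$ is narrowed, $\pi_{S'}-\beta(S')$ is at most its value at $v$, which is $\lesssim\Theta(v)/t$ by (\ref{eq:upper}). Just afterwards it is at least $-4k\tau/t$, by comparison and (\ref{eq:lower}). Lemma \ref{lem:narrow} therefore gives
$$\|R(v)-R(v')\|_1\lesssim\Theta(v)/t.$$
All coordinates of $v'$ lie in $[e^{-t/2},e^{t/2}]$, so $\psi(v')(S)\le\pi(S,t)$ by Lemma \ref{lem:comparison}. On the side of $S$ not containing $s$, all $\psi_j(v')$ have the same sign. Hence $R(v')(S)$ is $\psi(v')(S)$ times a factor in $[1-t,1+t]$, and
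$$R(v')(S)\le\pi(S,t)+t\,|\pi(S,t)|.$$
Using (\ref{eq:upper}) and (\ref{eq:carrier}) for $\bar v$, we obtain $\langle x,R(v)-\beta\rangle\le C\,\Theta(v)$ for some $C=k^{O(1)}$, $C\ge4$. Since $\one+x/C\in D$, property (F3) gives $F_w(x/C,0)\le2\tau$. This proves the claim.

(a) The vector $z$ is the sum of the pieces of $\one+z$, and $\XX$ is convex and contains $0$.

(b) If $y\in\XX$, testing $F_w(y,0)$ at $z=y/2$ gives $\Theta(\one+y/2)\le4\tau$. By the claim, the pieces of any element of $\lambda\XX$ lie in $k^{O(1)}\lambda\XX$.

Let $\ell\one_S$ be a piece of $x$. For $i\in S$ and $j\notin S$ we have $d_{ij}\ge\ell$. So some element of $\mathcal E$ has a piece of height at least $\ell/k$ whose set $S_{ij}$ contains $i$ and not $j$. Thus $\ell\one_{S_{ij}}\in k^{O(1)}\XX$. The highest gap of $\ell\sum_{j\notin S}\one_{S_{ij}}$ is $S_i=\bigcap_jS_{ij}$. The lowest gap of $\ell\sum_{i\in S}\one_{S_i}$ is $\bigcup_iS_i=S$. Both have height at least $\ell$, so two more applications give $\ell\one_S\in k^{O(1)}\XX$. Sum over the pieces of $x$.

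(c) If $z_j\neq0$, some gap of $\one+z$ separates $j$ from $s$ and has width at least $|z_j|/(2k)$. Let $A$ be its side containing $j$. If $|I|=2$, then $A=\{j\}$. Otherwise $\Theta(\one+\ee_l/20)\ge\tau$ and $R_l\le0$ give $\beta_l\le20\tau$ for all $l\ne s$, so $|\beta_j|\le|\beta(A)|+20k\tau$. In both cases (\ref{eq:carrier}) finishes the proof.
\end{proof}

\section{Local monotone equations}\label{sec:local}

This section is independent of the previous ones and has its own notation.

\begin{Definition}
A map $G:\R^N\to\R^N$ is \emph{$\Delta$-local} if we are given a reflexive symmetric relation $\sim$ on the coordinates, with at most $\Delta$ neighbors each, such that:

(a) $|G_i(x)-G_i(x')|\le\Delta\max_{j\sim i}|x_j-x'_j|$.

(b) $G_i(x)$ can be computed within $\delta$ in $(\Delta+\log(1/\delta))^{O(1)}$ operations whenever $\|x\|_\infty\le1/\delta$.
\end{Definition}

\begin{Theorem}\label{thm:local}
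Let $G$ be monotone and $\Delta$-local, $\Delta\ge2$, with a zero of $\ell_1$ norm at most $N\Delta$. For $0<\eps<1$, in $N^{1+o(1)}(\Delta/\eps)^{O(1)}$ operations we can find $x$ with
$$\|G(x)\|_\infty\le\eps,\qquad\|x\|_1=O\big(N\Delta\log(N\Delta/\eps)\big).$$
\end{Theorem}

The idea is that few coordinates of a vector of bounded $\ell_1$ norm can be large, and only the large ones need frequent updates.

\begin{proof}
\emph{Step 1: reformulation.} Call $\phi:\R\to[1,\infty)$ a \emph{$\rho$-rule} if $\log\phi$ is nonincreasing, piecewise linear and $(1/\rho)$-Lipschitz. It determines a convex function $\Psi$ by $\partial\Psi(y)=\{-g:\phi(g)=y\}$, and $\Psi(y)-\rho\,y\log y$ is convex. We shall solve systems
\begin{equation}\label{eq:system}
 w_i=\phi_i(A_i(w))\qquad\text{for all }i,
\end{equation}
where the $\phi_i$ are $\rho$-rules, $A$ is monotone, $A(0)=0$ and $|A_i(w)-A_i(w')|\le\max_{j\sim i}|w_j-w'_j|$. With $\Psi(w)=\sum_i\Psi_i(w_i)$, the system reads $0\in\partial\Psi(w)+A(w)$. It has a unique solution, because this operator is maximal monotone, strictly monotone and coercive \cite{Rockafellar}.

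Let $L$ be a large constant times $\log(N\Delta/\eps)$, and put $\tilde G(y)=(L/\eps)\,G(\eps y/(2L\Delta))$. This map has a zero $y^*$ with $\|y^*\|_1\le W=2L\Delta^2N/\eps$. Take variables $w=(w^+,w^-)$ and $y=w^+-w^-$, and define
$$A^\pm(w)=\pm\big(\tilde G(y)-\tilde G(0)\big),\qquad\phi_i^\pm(g)=\exp\max\big(0,-g\mp\tilde G_i(0)\big).$$
Then (\ref{eq:system}) gives $\tilde G_i(y)=-\operatorname{sign}(y_i)\log(1+|y_i|)$. From $\langle\tilde G(y),y-y^*\rangle\ge0$ we get
$$\|y\|_1-2N\le\sum_i|y_i|\log(1+|y_i|)\le W\log(1+\|y\|_1).$$
Hence $\|y\|_1=O(W\log W)$ and $\|\tilde G(y)\|_\infty\le L/2$. It remains to solve this system within $1$ in the $\ell_1$ norm. Double $\Delta$ so that it still bounds the degrees. Choose $W_0=O(W\log W)$ larger than $\Delta$, the norm of the solution and a large constant. Put
$$h=\lceil(\log W_0)^{1/3}\rceil,\quad\kappa=\lceil W_0^{3/h}\rceil,\quad\rho_\ell=\kappa^\ell,\quad\tau_\ell=\frac{\rho_\ell}{22\Delta},\quad W_{\ell+1}=CW_\ell\log W_\ell,$$
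where $C$ is a large constant. Then $\kappa=W_0^{o(1)}$ and $W_h=W_0^{1+o(1)}<\tau_h$.

\medskip
\emph{Step 2: the recursion.} A \emph{problem of level $\ell$} is a system (\ref{eq:system}) of $\rho_\ell$-rules together with a list of at most $\Delta W_\ell/\tau_\ell$ coordinates. For each unlisted $i$, the rule $\phi_i$ must be constant on $[-\tau_\ell,\tau_\ell]$, with a value $w^\circ_i\le\tau_\ell$. For listed $i$ put $w_i^\circ=1$. Both $w^\circ$ and the solution $w^*$ must have $\ell_1$ norm at most $W_\ell$. Our system is a problem of level $0$, with everything listed. If the list is empty, then $w^*=w^\circ$.

Otherwise write $\rho=\rho_\ell$, $\sigma=(\kappa-1)\rho$ and $\tau'=\tau_{\ell+1}\le\sigma/(11\Delta)$. Start from $w=w^\circ$ and repeat the following iteration.

(i) Let $P_i(g)$ be the unique $y$ with $y=\phi_i(g+\sigma\log(y/w_i))$. This is a $(\rho+\sigma)$-rule. Put $g=A(w)$ and $\hat w=P(g)$.

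(ii) Call $i$ \emph{heavy} if $\max(w_i,\hat w_i)>\tau'$. The new list consists of the neighbors of heavy coordinates. For $i$ on it put $\phi'_i=P_i$. For the others put
$$\phi'_i(y)=P_i\big(y-\operatorname{clip}(y-g_i)\big),$$
where $\operatorname{clip}$ is the projection onto $[-2\tau',2\tau']$. Here $|g_i|\le\tau'$, so $\phi'_i$ equals $\hat w_i\le\tau'$ on $[-\tau',\tau']$.

(iii) Solve $\bar w=\phi'(A(\bar w))$ at level $\ell+1$. Replace $w$ by $w^{\rm new}=P(A(\bar w))$.

\medskip
\emph{Step 3: convergence.} Assume first that all computations are exact. Let $\KL(a,b)=\sum_i(a_i\log(a_i/b_i)-a_i+b_i)$. The vector $P(g)$ minimizes $\langle g,y\rangle+\Psi(y)+\sigma\KL(y,w)$. At any $y$, this function exceeds its minimum by at least $(\rho+\sigma)\KL(y,P(g))$.

We have $\bar w=P(A(\bar w)-e)$, where $e_i=0$ on the new list and $e_i=\operatorname{clip}(A_i(\bar w)-g_i)$ elsewhere. Compare the minimizer $w^{\rm new}$ with $w^*$, compare the minimizer $\bar w$ with $w^{\rm new}$, and add. Monotonicity gives $\langle A(\bar w),\bar w-w^*\rangle+\Psi(\bar w)-\Psi(w^*)\ge0$, so
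\begin{equation}\label{eq:prox}
 (\rho+\sigma)\KL(w^*,w^{\rm new})+\sigma\KL(\bar w,w)\le\sigma\KL(w^*,w)+\langle e,\bar w-w^{\rm new}\rangle.
\end{equation}
Since $|\log(\bar w_i/w_i^{\rm new})|\le|e_i|/\sigma\le1$, the last term is at most $(2/\sigma)\sum_i\bar w_ie_i^2$.

Let $d_j$ be the $j$-th term of $\KL(\bar w,w)$, and let $a_j=|\bar w_j-w_j|$. If $w_j\le\tau'$, then $d_j\ge a_j^2/(2(\tau'+a_j))$. It follows that $\min(a_j,2\tau')^2\le6\tau'd_j$ and $\bar w_j\le3\tau'+3d_j$. If $i$ is off the new list, these bounds hold for all $j\sim i$, and $|e_i|\le\max_{j\sim i}\min(a_j,2\tau')$. Therefore
$$\bar w_ie_i^2\le18\tau'^2\sum_{j\sim i}d_j+12\tau'^2d_i.$$
So the last term of (\ref{eq:prox}) is at most $(60\Delta\tau'^2/\sigma)\KL(\bar w,w)\le\frac\sigma2\KL(\bar w,w)$. We conclude that
\begin{equation}\label{eq:contract}
 \KL(w^*,w^{\rm new})\le(1-1/\kappa)\KL(w^*,w),\qquad\KL(\bar w,w)\le2\KL(w^*,w).
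\end{equation}

\emph{Step 4: the recursive call is valid.} All coordinates are at least $1$, so $\KL(w^*,w^\circ)=O(W_\ell\log W_\ell)$. Both $\|b\|_1/2-\|a\|_1$ and $\|a\|_1-2\|b\|_1$ are at most $\KL(a,b)$. Hence $w$ and $\bar w$ always have $\ell_1$ norm $O(W_\ell\log W_\ell)$.

Let $y_i=|A_i(w)-A_i(w^*)|$, so that $\|y\|_1\le\Delta\|w-w^*\|_1$. The number $P_i(A_i(w^*))$ lies between $w_i$ and $w_i^*$. Thus $\hat w_i\le\max(w_i,w_i^*)\,e^{y_i/\sigma}$, and
$$\min(\hat w_i,\tau')\le3\max(w_i,w_i^*)+\tau'y_i/\sigma.$$
The right sides sum to $O(W_\ell\log W_\ell)$. This bounds the new starting vector, and shows that at most $W_{\ell+1}/\tau'$ coordinates are heavy. In particular, the list is empty at level $h$.

\medskip
\emph{Step 5: accuracy.} Let a call of level $\ell$ be required to have $\ell_1$ error at most $\delta_\ell$. Within it, compute the values of $A$ to accuracy $\delta_{\ell+1}$, truncated so that $|A_i(w)|\le\max_{j\sim i}w_j$ still holds. The bound on $|e_i|$ grows by $\delta_{\ell+1}$, and $\log w_i^{\rm new}$ changes by $O(\delta_{\ell+1})$. So (\ref{eq:contract}) holds with additive errors $O(W_{\ell+1}\delta_{\ell+1})$.

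Since $\|a-b\|_1^2\le2(\|a\|_1+\|b\|_1)\KL(a,b)$, we may take $\delta_0=1$ and $\delta_{\ell+1}=\delta_\ell^2/W_0^{4}$. The bounds of Step 4 persist. Every call then needs at most $J=O(\kappa2^h\log W_0)$ iterations. The number of calls of level $\ell$ is at most $J^\ell\le\kappa^\ell W_0^{o(1)}$.

\medskip
\emph{Step 6: cost of a call.} Let $Z$ contain the coordinates listed in the input, and those that have had a neighbor above $\tau_\ell$ in some $w$ or some returned $\bar w$ during this call. Then $|Z|=O(J\Delta W_{\ell+1}/\tau_\ell)$. Outside $Z$ we have $w_i=\hat w_i=w_i^\circ$ by induction, because $P_i$ is then constant on $[-\tau_\ell,\tau_\ell]$.

We store only differences from $w^\circ$. An iteration scans $Z$, the corresponding set of the recursive call, and their neighbors. A rule has $O(h)$ linear pieces and is rebuilt on demand from the data of the at most $h$ enclosing calls. Apart from its recursive calls, a call of level $\ell$ therefore costs $W_0^{1+o(1)}\Delta^{O(1)}/\kappa^\ell$. Summing over all calls proves the theorem.
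\end{proof}

\section{Networks with a circulation}\label{sec:network}

Let $(V,E)$ be a connected multigraph with oriented edges and capacities $c_e>0$. For $e=(i,j)$ put $(\nabla\zeta)_e=\zeta_i-\zeta_j$, and let $\dv$ be the transpose of $\nabla$. Write $\partial S$ for the edges with exactly one end in $S$. Throughout the section, $\Delta\ge2+\log|E|$ and the ratio of any two capacities is at most $2^\Delta$.

We use the following known result. The family is the congestion approximator of Li, Rao and Wang \cite{LRW}, following R\"acke, Shah and T\"aubig \cite{RST}. The routing is Sherman's \cite{Sherman}.

\begin{Theorem}\label{thm:cuts}
There are $\chi=\Delta^{O(1)}$ and a randomized algorithm that, in $|E|\Delta^{O(1)}$ operations, builds a laminar family $\mathcal F$ of nonempty proper subsets of $V$, with each vertex in at most $\chi$ sets. With probability at least $1/2$ it has the following property. Whenever $d(V)=0$ and $|d(S)|\le c(\partial S)$ for all $S\in\mathcal F$, there is $X$ with $\dv(cX)=d$ and $\|X\|_\infty\le\chi$. Such an $X$ can be computed in $|E|\Delta^{O(1)}$ operations.
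\end{Theorem}

By linear programming duality, every $\zeta$ can then be written, up to a constant, as
\begin{equation}\label{eq:cuts}
 \zeta=\sum_{S\in\mathcal F}a_S\one_S,\qquad\sum_Sc(\partial S)\,|a_S|\le\chi\,\|c\nabla\zeta\|_1.
\end{equation}

Let $Y\in\R^E$ satisfy $\dv Y=0$ and $|Y_e|\le c_e^2$. Put
\begin{equation}\label{eq:K}
 K=\sum_{e=(i,j)}Y_e\,(\ee_i\ee_j^T-\ee_j\ee_i^T).
\end{equation}
This matrix is skew-symmetric and $K\one=0$.

Let $E$ be partitioned into blocks $E_a$ of at most $\Delta$ edges. Each block has a monotone set $\mathcal A_a$ of pairs $(T^a,X^a)\in\R^{E_a}\times\R^{E_a}$. We assume that every $Z^a$ equals $T^a+X^a$ for some such pair. By monotonicity the pair is unique, and both members are $1$-Lipschitz in $Z^a$. We also assume that it can be computed within $\delta$ in $(\Delta+\log(1/\delta))^{O(1)}$ operations when $\|Z^a\|\le1/\delta$.

\begin{Proposition}\label{prop:network}
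Suppose there are $\zeta^*,X^*$ such that $(c\nabla\zeta^*,X^*)$ lies in $\mathcal A_a$ on every block,
$$\dv(cX^*)+K\zeta^*=0,\qquad\|c\nabla\zeta^*\|_1+\|X^*\|_1\le|E|\Delta.$$
In $|E|^{1+o(1)}\Delta^{O(1)}$ expected operations we can find $\zeta,X'$ with $\dv(cX')+K\zeta=0$, and a vector $Z$ whose pairs $(T,X)$ satisfy
$$\|T-c\nabla\zeta\|_\infty\le\frac1\Delta,\qquad\|X-X'\|_\infty\le\frac1\Delta,\qquad\|TX-(c\nabla\zeta)X'\|_1\le\frac{|E|}\Delta.$$
\end{Proposition}

\begin{proof}
Assume that the family of Theorem \ref{thm:cuts} has the stated property. The conclusion can be checked with room to spare, so we may cap the running time and restart on failure.

Write $\zeta=\sum_Sa_S\one_S$. For $e\in\partial S$ put $x_{eS}=c_ea_S$ and $\sigma_{eS}=(\nabla\one_S)_e=\pm1$. Then $c\nabla\zeta=t(x)$, where $t_e(x)=\sum_S\sigma_{eS}x_{eS}$.

If $S$ and $S'$ are disjoint, $\one_S^TK\one_{S'}$ is a signed sum of the $Y_e$ over $\partial S\cap\partial S'$. The same holds if $S\subsetneq S'$, because $K\one=0$ lets us replace $\one_{S'}$ by $-\one_{V\setminus S'}$. Since $\mathcal F$ is laminar and $K$ is skew-symmetric, we obtain
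\begin{equation}\label{eq:leaf}
 \big(\dv(cX)+K\zeta\big)(S)=\sum_{e\in\partial S}c_eG_{eS},\qquad G_{eS}=\sigma_{eS}X_e+\sum_{S':\,e\in\partial S'}\kappa_{eSS'}\,x_{eS'},
\end{equation}
where $\kappa_{eSS'}=-\kappa_{eS'S}$ and $|\kappa_{eSS'}|\le|Y_e|/c_e^2\le1$. Each edge lies in at most $2\chi$ of the cuts.

Now regard the $x_{eS}$ as independent variables, and add variables $\lambda\in\R^E$. Let $(T,X)$ be the pairs of $Z=t(x)+\lambda$. Assign the component $G_{eS}$ to $x_{eS}$, and the components $\lambda-X=T-t(x)$ to $\lambda$. This map is monotone. Indeed, if dots denote differences between two points, the skew part cancels and the pairing is
$$\langle\dot t,\dot X\rangle+\langle\dot\lambda,\dot\lambda-\dot X\rangle=\langle\dot T,\dot X\rangle+\|\dot\lambda-\dot X\|^2\ge0.$$

It remains to tie together the variables of each cut without creating large degrees. For each $S$, take a balanced binary tree whose leaves are the edges of $\partial S$. For a node $o$, let $c_o$ be the total capacity of the leaves below it. Give $o$ a variable $x_o$, which at a leaf is $x_{eS}$. If $o$ has a parent $\hat o$, give it also a variable $y_o$, and put $\alpha_o=c_o/c_{\hat o}$. At the root put $y_o=0$. The components of the full map are
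$$x_o-\alpha_ox_{\hat o}\ \text{ for }y_o,\qquad G_{eS}-y_o\ \text{ for a leaf }x_o,\qquad\sum_{o'\text{ child of }o}\alpha_{o'}y_{o'}-y_o\ \text{ for any other }x_o,$$
and $\lambda-X$ for $\lambda$. The added terms form a skew-symmetric matrix. So the full map is monotone and $\Delta^{O(1)}$-local, in $|E|\Delta^{O(1)}$ variables.

It has a zero. Represent $\zeta^*$ as in (\ref{eq:cuts}), put $x_o=c_oa_S$ and $\lambda=X^*$, and let $y_o$ be the capacity-weighted average of the $G_{eS}$ below $o$. At each root this average vanishes by (\ref{eq:leaf}). The trees have depth $O(\Delta)$, so this zero has $\ell_1$ norm $|E|\Delta^{O(1)}$.

Apply Theorem \ref{thm:local} with accuracy $\eps$, and define $\zeta$ by $a_S=x_{\rm root}/c(\partial S)$. Going down each tree gives $|x_{eS}-c_ea_S|=O(\eps\Delta)$. Going up shows that the weighted average of the $G_{eS}$ over $\partial S$ is $O(\eps\Delta)$. Hence
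$$\|T-c\nabla\zeta\|_\infty\le\eps\Delta^{O(1)},\qquad\big|(\dv(cX)+K\zeta)(S)\big|\le\eps\Delta^{O(1)}c(\partial S).$$
Compute $X$ within $\eps$ and route the remaining imbalance by Theorem \ref{thm:cuts}. This gives $X'$ with $\|X-X'\|_\infty\le\eps\Delta^{O(1)}$. Finally, $\|T\|_1+\|X\|_1\le|E|\Delta^{O(1)}\log(1/\eps)$, by the norm bound of Theorem \ref{thm:local} and the Lipschitz property. A small enough $\eps=\Delta^{-O(1)}$ gives all three estimates.
\end{proof}

\section{Path following in a box of prices}\label{sec:path}

Consider $m$ sell orders on tokens $0,1,\dots,n$, with $n\le m$ and supports of size at most $k$. In this section root prices are confined to the box
$$u_0=1,\qquad1/1.01\le u_i\le1.01.$$
Each order is an agent with $r=1.1$. For each $i\ge1$ we add a \emph{wall}: the zero order with support $\{0,i\}$, sold token $0$ and $r=1.01$. There are $\bar m=m+n$ agents. Let $B\ge2$ be a known bound on the entries of all reduced responses on their domains.

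A \emph{state} consists of $u$ in the box and a trade vector $\beta^a$ for each agent $a$. It determines the pairs $w_a=(\xi^a,\beta^a)$, where $\xi^a_j=u_j/u_s$. Agent $a$ contributes $u_s\beta^a_j$ to each token $j\ne s$ of its support, and $-\sum_{j\ne s}u_j\beta^a_j$ to $s$. Let $N(u,\beta)$ be the sum of the contributions. It is bilinear, and $\langle u,N(u,\beta)\rangle=0$ identically. If $\beta^a=R(\xi^a)$, the contribution of $a$ is $\psi^a(u)/u$. The state is \emph{balanced} if $N(u,\beta)=0$.

\begin{Theorem}\label{thm:box}
For $0<\gamma<1$, a balanced state with $\sum_aF_{w_a}(0)\le\gamma$ can be found in $m^{1+o(1)}(k\log(mB/\gamma))^{O(1)}$ expected operations.
\end{Theorem}

The proof occupies the rest of the section. Put $\omega=16k^2C_k$.

\begin{Definition}\label{def:certified}
A balanced state is \emph{certified at scale $\mu>0$} by invertible matrices $M_a$ if there are numbers $\gamma_a$ with $\sum_a\gamma_a\le5\omega^2\bar m\mu$ and
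\begin{equation}\label{eq:room}
 F_{w_a}(d)+F_{w_a}(-d)\le2\gamma_a\qquad\text{for all }d=(M_ab,\ \mu M_a^{-T}b'),\quad\|b\|,\|b'\|\le1.
\end{equation}
\end{Definition}

The algorithm stores the $M_a$; the $\gamma_a$ occur only in the analysis. By (F1), we have $F_{w_a}(0)\le\gamma_a$ and $\gamma_a\ge\mu$, and $F_{w_a}(d)\le2\gamma_a$ if $b=0$ or $b'=0$. The ellipsoids in (\ref{eq:room}) play the part of the Dikin ellipsoid of a barrier. We often omit the index $a$.

\subsection{Smoothing an agent}

Moving straight towards a point of the graph may shrink both ellipsoids. We move instead towards an average of graph points, whose spread restores them.

\begin{Definition}
Given $M$, a \emph{cloud} with center $w'$ is a family of points $w'+d_l\in\GG$, for $l=\pm1,\dots,\pm(|I|-1)$, such that the $d_l=(z_l,h_l)$ satisfy
$$\sum_ld_l=0,\qquad M^{-1}z_l+M^Th_l=\omega\ee_l,\qquad\text{where }\ee_{-l}=-\ee_l.$$
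\end{Definition}

\begin{Lemma}\label{lem:cloud} $ $

(a) The centers of clouds form a monotone set. For every symmetric positive definite $H$ and every $y$, there is a cloud whose center $(\xi',\beta')$ satisfies $\beta'+H\xi'=y$. It can be computed within $\delta$ in a number of operations polynomial in $k$ and in the logarithms of $B$, $1/\delta$, and upper bounds on $\|y\|$, $\|H^{\pm1}\|$, $\|M^{\pm1}\|$.

(b) In every cloud, $q(d_l)\le\omega^2/4$. Let $M_x$ and $M_f$ have columns $2M^{-1}z_l/\omega$ and $2M^Th_l/\omega$, for $l>0$. Then $M_x+M_f=2\,\mathrm{Id}$, both matrices have norm at most $3\sqrt k$, and
$$F_{w'}(MM_xb,\ M^{-T}M_fb')\le\omega^2\qquad\text{for }\|b\|,\|b'\|\le1.$$
\end{Lemma}

\begin{proof}
(a) Take two clouds, with centers $w',w''$ and displacements $d_l,d'_l$. Monotonicity of $\GG$ gives $q(w'-w'')+\operatorname{mean}_lq(d_l-d'_l)\ge0$. Since $q(d_l-d'_l)=-\|M^{-1}(z_l-z'_l)\|^2\le0$, the centers are monotone.

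For points $\xi_l\in D$ with mean $\bar\xi$, put
\begin{equation}\label{eq:h}
 h_l=M^{-T}\big(\omega\ee_l-M^{-1}(\xi_l-\bar\xi)\big).
\end{equation}
The map $V$ with components $R(\xi_l)-h_l+H\bar\xi-y$ is continuous and strongly monotone on a product of copies of $D$. Its variational inequality has a solution $x^*=(\xi_l)_l$. The points $(\xi_l,\ y-H\bar\xi+h_l)$ form the required cloud.

For a bounded monotone map $V$ on a convex body, the ellipsoid method finds $x$ with $\max_{x'}\langle V(x'),x-x'\rangle\le\delta'$. Its cost is polynomial in the dimension and in the logarithms of $1/\delta'$, the bound on $V$ and the radii of the body \cite{NOR}. Taking $x'=(x+x^*)/2$ gives $\|x-x^*\|^2\le4\delta'/\lambda$, where $\lambda$ is the modulus of strong monotonicity. The cloud is an affine function of $x^*$, which proves the cost bound.

(b) We have $\|M^{-1}z_l\|^2+\|M^Th_l\|^2=\omega^2-2q(d_l)$, so $q(d_l)\le\omega^2/4$. By (F1), $F_{w'}(0)\le\operatorname{mean}_lq(d_l)\le\omega^2/4$. Hence also $q(d_l)\ge-\omega^2/4$, which gives the norm bounds.

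The convex set $\mathcal C=\{d:F_{w'}(d)\le\omega^2/2\}$ contains $0$ and every $d_l$. It contains $(z_l,0)/C_k$ by Proposition \ref{prop:geometry} (a). Since the $d_l$ sum to zero, $-d_l\in2k\,\mathcal C$ and $-(z_l,0)\in2kC_k\mathcal C$. Thus $\pm(z_l,0)$ and $\pm(0,h_l)$ all lie in $4kC_k\mathcal C$. The vector in the statement is a nonnegative combination of these, with total coefficient at most $4k/\omega=1/(4kC_k)$.
\end{proof}

\subsection{Finding a direction}

Fix a certified state. Dividing all orders and trade vectors by $\mu$, we may assume $\mu=1$. A \emph{direction} is a pair $(\zeta,\dot\beta)$ with $\zeta_0=0$ and
\begin{equation}\label{eq:linear}
 N(u\zeta,\beta)+N(u,\dot\beta)=0.
\end{equation}
For each agent put $\dot\xi_j=\xi_j(\zeta_j-\zeta_s)$ and $\dot w=(\dot\xi,\dot\beta)$. Pairing (\ref{eq:linear}) with $u\zeta$ gives
\begin{equation}\label{eq:tellegen}
 \sum_au_{s(a)}^2\,q(\dot w_a)=0.
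\end{equation}

\begin{Lemma}\label{lem:direction}
Let $\Lambda\ge2+\log\bar m$ bound the logarithms of all $\|M_a^{\pm1}\|$ and of the rescaled bound $B$. In $m^{1+o(1)}(k\Lambda)^{O(1)}$ expected operations we can find a direction, and data as in Lemma \ref{lem:cloud} (a) specifying clouds with centers $w'_a$, such that the errors $e_a=\dot w_a-(w'_a-w_a)$ satisfy
$$F_{w_a}(200\,e_a)\le2\gamma_a,\qquad\sum_a\big|q(\dot w_a)-q(w'_a-w_a)\big|\le\bar m.$$
\end{Lemma}

\begin{proof}
For each agent, describe a displacement $(\dot\xi,\dot\beta)$ by $x_j=\dot\xi_j/\xi_j$ and $f_j=u_su_j\dot\beta_j$. This is centering at $\xi$, followed by multiplication of the trades by $u_s^2\in[0.98,1.03]$. The last factor does not affect estimates written with $\lesssim$.

Give each agent a block of edges, one for each pair of its tokens. Let $\mathcal E$ be the ellipsoid $\{Mb:\|b\|\le1\}$ in these coordinates, and let $d_{ij}=\max_{x\in\mathcal E}(x_i-x_j)$. Put $Y_e=-u_su_j\beta_j$ for $e=(s,j)$, and $Y_e=0$ on the other edges. The capacity of $e=(i,j)$ is
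$$c_e=\max\big(1/d_{ij},\ \sqrt{|Y_e|}\big).$$
The walls make the graph connected. Balance says $\dv Y=0$. Multiplied coordinatewise by $u$, equation (\ref{eq:linear}) becomes $K\zeta+\sum_af^a=0$, with $K$ as in (\ref{eq:K}).

For an order, $\xi$ stays in $D$ when one coordinate changes by $5\%$. So Proposition \ref{prop:geometry} (c) applies to all agents. Testing $F_w(0)\le\gamma$ at those points also gives $|\beta_j|=O(B+\gamma)$, and balance then bounds the trades of the walls. Hence the logarithm of the ratio of any two capacities is $(k\Lambda)^{O(1)}$.

We claim that, for some $C=k^{O(1)}$ and every block,
\begin{equation}\label{eq:tolerance}
 \|c\nabla x\|_\infty\le1,\quad\|X\|_\infty\le1\quad\Longrightarrow\quad F_w\big((x,\dv(cX))/C\big)\le2\gamma.
\end{equation}
By convexity it suffices to treat $x$ and each edge of $X$ separately. For $x$, use Proposition \ref{prop:geometry} (b) with $\tau=\gamma$. The vectors $\pm(\ee_i-\ee_j)/d_{ij}$ lie in the polar of $\mathcal E$, so they are covered by (\ref{eq:room}). For an edge $(s,j)$ of capacity $\sqrt{|Y_e|}$, Proposition \ref{prop:geometry} (c) and $\gamma\ge1$ give
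$$\sqrt{|Y_e|}\,|z_j|\le1+|Y_e|z_j^2\lesssim\langle z,h\rangle+2\gamma\qquad\text{whenever }w+(z,h)\in\GG,$$
which is the required bound. This proves (\ref{eq:tolerance}).

Writing out the definition of $F_w$ in (\ref{eq:tolerance}) and using linear programming duality, we obtain, for $w+(z,h)\in\GG$,
\begin{equation}\label{eq:proximity}
 \|c\nabla z\|_1+\min\{\|X\|_1:\dv(cX)=h\}\lesssim\langle z,h\rangle+2\gamma.
\end{equation}

Let $\mathcal A_a$ consist of the pairs $(c\nabla x,X)$ for which $w+(x,\dv(cX))$ is the center of a cloud. It is monotone. The equation $T+X=Z$ amounts to $f+\dv(c^2\nabla x)=\dv(cZ)$, which is solved by Lemma \ref{lem:cloud} (a).

We check the hypothesis of Proposition \ref{prop:network}. Consider the polytope of all $\zeta$ with $\zeta_0=0$, together with points $\xi^a_l\in D_a$ of mean $\xi^a+\dot\xi^a$. It is nonempty, and the walls make it compact. Take the continuous map with component $K\zeta$ for $\zeta$, and component
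$$\frac{u_s^2}{2(|I|-1)}\big(R(\xi_l)-\beta-h_l\big)$$
for $\xi_l$, with $h_l$ as in (\ref{eq:h}). Its variational inequality has a solution by Brouwer's theorem. Write the Lagrange multipliers of the mean constraints as $u_s^2\dot\beta^a$. The optimality conditions say that $(\zeta,\dot\beta)$ is a direction and that every $w_a+\dot w_a$ is the center of a cloud.

Average (\ref{eq:proximity}) over that cloud. By convexity, the left side at $\dot w_a$ is $\lesssim q(\dot w_a)+\omega^2/4+2\gamma_a$. Sum with weights $u_s^2$ and use (\ref{eq:tellegen}). The total is $\lesssim\bar m$, as required.

Proposition \ref{prop:network} now applies with a large enough $\Delta=(k\Lambda)^{O(1)}$. Shift its output so that $\zeta_0=0$. Its first two estimates and (\ref{eq:tolerance}) give the bound on $e_a$. Its third estimate gives the bound on the sum.
\end{proof}

\subsection{Taking a step}

\begin{Lemma}\label{lem:step}
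Let $\theta=10^{-4}/k$. From a state certified at scale $\mu$, we can compute one certified at scale $(1-\theta/10)\mu$, at the cost given in Lemma \ref{lem:direction}. Each $\|M_a^{\pm1}\|$ at most doubles.
\end{Lemma}

\begin{proof}
Assume $\mu=1$ and apply Lemma \ref{lem:direction}. For a wall, both $w'$ and $w+200e$ have their price in $D$. Hence $|\zeta_i|\le0.03$. Put
$$u^+=u(1+\theta\zeta),\qquad t_a=\frac\theta{1+\theta\zeta_{s(a)}},\qquad\beta^{a+}=\beta^a+t_a\dot\beta^a.$$
Direct substitution gives $w_a^+=w_a+t_a\dot w_a$ and, by (\ref{eq:linear}),
\begin{equation}\label{eq:imbalance}
 N(u^+,\beta^+)=-\theta\sum_at_a\,u_{s(a)}\,q(\dot w_a)\,\ee_{s(a)}.
\end{equation}

\emph{The new ellipsoids.} Fix an agent. Put $\delta=\theta/100$ and $\alpha=1-t-\delta$, and let
$$A_x=\alpha\,\mathrm{Id}+tM_x,\qquad A_f=\alpha\,\mathrm{Id}+tM_f.$$
For $\|b\|,\|b'\|\le1$, let $d=(Mb,M^{-T}b')$, $d'=(MM_xb,M^{-T}M_fb')$ and $d^+=\alpha d+td'$. Then
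$$t\dot w\pm d^+=\alpha(\pm d)+\delta\,(te/\delta)+t\,(w'-w\pm d')$$
is a convex combination, and $te/\delta$ lies between $0$ and $200e$. Convexity, (F2), (\ref{eq:room}) and Lemma \ref{lem:cloud} (b) give $F_{w^+}(d^+)+F_{w^+}(-d^+)\le2\gamma^+$, where
\begin{equation}\label{eq:gamma}
 \gamma^+=(1-t+\delta)\gamma+t\omega^2+t\,q(w'-w)-t^2q(\dot w).
\end{equation}
In particular $u^+$ lies in the box, by (F3) for the walls.

Since $M_x+M_f=2\,\mathrm{Id}$, the symmetric part of $A_x^TA_f$ has all its eigenvalues at least
$$\alpha^2+2\alpha t-9kt^2=(1-\delta)^2-(1+9k)t^2\ge1-\theta/20.$$
So $\|(A_x^TA_f)^{-1}\|\le(1-\theta/20)^{-1}$. The vectors $d^+=(MA_xb,M^{-T}A_fb')$ therefore include all those required in (\ref{eq:room}) for the matrix $MA_x$ at scale $1-\theta/20$.

We compute an approximation $\tilde A_x$ within $\theta/1000$ of $A_x$, and store $M^+=(1-\theta/100)M\tilde A_x$. Since $\|A_x^{-1}\|\le2$, both ellipsoids of $M^+$ at scale $1-\theta/10$ lie inside those just obtained.

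\medskip
\emph{The sum of the $\gamma_a^+$.} Let $\Gamma=\sum_a\gamma_a$. Every $g\in\GG$ has $q(g-w)\ge-\gamma$. Averaging over the cloud gives $q(w'-w)\ge-\gamma-\omega^2/4$. So the negative parts of the $q(\dot w_a)$ sum to at most $\Gamma+\omega^2\bar m$. By (\ref{eq:tellegen}),
$$\sum_a|q(\dot w_a)|\le3(\Gamma+\omega^2\bar m),\qquad\sum_at_aq(\dot w_a)=\sum_a\big(t_a-\theta u_{s(a)}^2\big)q(\dot w_a)\le0.1\,\theta\,(\Gamma+\omega^2\bar m).$$

We restore balance by subtracting the imbalance (\ref{eq:imbalance}) of each token $i\ge1$ from the trade of its wall. Token $0$ is then balanced because $\langle u^+,N\rangle=0$. The domain of a wall has length less than $1$. So a change in its trade increases the finite values of $F_{w^+}$ by at most the size of the change. This adds at most $2\theta^2\sum_a|q(\dot w_a)|$ in total. Summing (\ref{eq:gamma}), the new total is at most
$$(1-\theta/2)\Gamma+2\theta\omega^2\bar m\le5\omega^2\bar m\,(1-\theta/10).$$
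\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Start from $u=\one$ and $\beta^a=R^a(\one)$ for the orders, and choose the trades of the walls to obtain balance. Take $M_a=\mathrm{Id}/200$ and $\mu=2kmB$. All entries of $R-\beta$ are at most $\mu$ in absolute value. By (F3), $F_w(d)\le100k\mu$ for the vectors $d$ in (\ref{eq:room}). So the state is certified.

Apply Lemma \ref{lem:step} until $5\omega^2\bar m\mu\le\gamma$. This takes $O(k\log(kmB/\gamma))$ steps, and the same quantity bounds $\Lambda$ throughout.
\end{proof}

\section{Computation of equilibrium}\label{sec:main}

\begin{Theorem}[Main theorem]\label{thm:main}
Let $\Phi$ be the sum of $m$ sell orders, given by evaluation oracles, with supports of size at most $k$ and amounts at most $U\ge2$. Assume that every token lies in some support, and let $0<\eps\le1/2$. Each of the following can be done in $m^{1+o(1)}(k\log(mU/\eps))^{O(1)}$ expected operations.

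(a) Suppose that, between a token $0$ and every other token, the orders include a market order of amount at least $1/U$ in each direction. Then there is a unique $p^*>0$ with $\Phi(p^*)=0$ and $p_0^*=1$, and we can find $p$ with $\|\log(p/p^*)\|_\infty\le\eps$.

(b) Suppose that all orders are $U$-Lipschitz. With no connectivity assumption, we can find $p>0$ with
$$\Phi_i(p)\ge-\eps\quad\text{for every token }i,\qquad\sum_ip_i|\Phi_i(p)|\le2\eps\sum_ip_i.$$
\end{Theorem}

\begin{proof}
(a) Name the tokens $0,\dots,n$ and let $\ell=1/(2mU^2)$. Consider the map $p\mapsto p-p\,\Phi(p)/(2mU)$ on the simplex. Its $0$-th coordinate is at least $p_0/2+\ell(1-p_0)\ge\ell$, and its other coordinates are at least $\ell p_0$. So it preserves the set where $p_0\ge\ell$ and all $p_i\ge\ell^2$. Brouwer's theorem gives an equilibrium.

Let $p^*$ be any equilibrium with $p_0^*=1$, and let $u^*=\sqrt{p^*}$. The value sold of token $i$ is at most $mUp_i^*$, and it equals the value bought. The market orders then give $\|\log p^*\|_\infty\le\log(mU^2)$.

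Suppose we have root prices $\bar u$ with $\bar u_0=1$ and $\|\log(\bar u/u^*)\|_\infty=d$. Put $t=\eps/(1000n)$ and $\gamma=t^2/(7U)$. Change units so that $\bar u$ becomes $\one$, and apply Theorem \ref{thm:box}. Let $u$ be the resulting root prices, in the original units. We claim that
\begin{equation}\label{eq:progress}
 \|\log(u/u^*)\|_\infty\le d'+2nt,\qquad\text{where }d'=\max(0,\,d-1/200).
\end{equation}

Suppose not, and let $z=\log(u/u^*)$, so $z_0=0$. There is an interval $(\lambda-t,\lambda+t)$, with $|\lambda|\ge d'+t$, that contains no $z_i$ and separates some $z_i$ from $0$. Let $S=\{i:z_i<\lambda\}$. Define $v=e^{t/2}u$ on $S$ and $v=e^{-t/2}u$ outside $S$. We estimate $\sum_a\psi^a(v)(S)$ in two ways.

The price ratios of $v$ lie in the domain of every agent. For orders this is clear. For a wall, the ratio changes only if its token $i$ is separated from $0$. If $\lambda>0$, such a token has $\log(u_i/\bar u_i)>-1/200$, and this number decreases by $t$. So it stays in the box. The case $\lambda<0$ is symmetric.

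Hence (\ref{eq:lower}) applies to each agent whose support meets both sides, centered at its $\xi$, with any $\tau>F_{w_a}(0)$. The other agents contribute zero. Multiply by $u_s^2$, taken in the units of the box, and sum. The terms $\beta(S)$ cancel by balance, and we obtain
$$\sum_a\psi^a(v)(S)\ge-3\gamma/t>-t/(2U).$$

On the other hand, $v\le e^\lambda u^*$ on $S$ and $v\ge e^\lambda u^*$ outside $S$. By Lemma \ref{lem:comparison}, $\psi^a(v)(S)\le\psi^a(e^\lambda u^*)(S)$ for each order, and the right sides sum to zero. Consider the market order selling token $0$ for a token on the other side. Its inequality has slack at least $(e^{2t}-e^t)/U$ if $\lambda>0$, and at least $(e^{-t}-e^{-2t})/U$ if $\lambda<0$. Both are at least $t/(2U)$. This contradiction proves (\ref{eq:progress}).

Start from $\bar u=\one$ and repeatedly replace $\bar u$ by $u$. Each round reduces the distance by at least $1/250$ or leaves it at most $2nt$. After $O(\log(mU))$ rounds, $p=u^2$ has the required accuracy. In all rounds we may take $B=(mU)^{O(1)}$. The argument applies to every equilibrium $p^*$ and every $\eps$, which proves uniqueness.

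\medskip
(b) Add a fictitious token $0$, and market orders of amount $\eps/2$ in both directions between it and each of the at most $km$ other tokens. Part (a) applies to the enlarged market, with $\max(U,2/\eps)$ in place of $U$. Its equilibrium satisfies
$$\Phi_i(p^*)=\frac\eps2\Big(\frac1{p_i^*}-1\Big)\ge-\frac\eps2.$$
All price ratios near $p^*$ are at most $(kmU/\eps)^{O(1)}$. By the Lipschitz assumption, $\Phi$ is therefore $(kmU/\eps)^{O(1)}$-Lipschitz in $\log p$ there. So it suffices to run (a) with accuracy $(kmU/\eps)^{-O(1)}$. The second inequality follows from the first and $p\cdot\Phi(p)=0$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Batch exchange with external AMMs}

In \cite[\S 5]{Walraswap}, an external AMM $c$ returns $f_c(x)$ units of one token for $x$ units of another, where $f_c$ is concave and bounded. Let $r_c$ be the price of the incoming token divided by that of the outgoing token. The prescribed input $h_c(r_c)$ maximizes $f_c(x)-r_cx$. The output $G_c=f_c\circ h_c$ is continuous and nonincreasing. Theorem 6.4 of \cite{Walraswap} gives, under a connectivity condition, prices at which these swaps and all trade orders can be executed without deficits. Such a batch can be found quickly, up to an arbitrarily small reserve of each token.

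\begin{Corollary}\label{cor:walraswap}
Consider a batch with $m$ sell orders and external two-token AMMs in total. Suppose that the orders are $U$-Lipschitz, with amounts at most $U$ and supports of size at most $k$. Suppose that each $G_c$ can be evaluated, is at most $U$, and is $U$-Lipschitz in $\log r$. Within the expected bound (\ref{eq:time}), we can find prices at which executing all the orders and all the swaps $h_c(r_c)$ leaves a balance of at least $-\eps$ in every token.
\end{Corollary}

\begin{proof}
Replace each AMM by Yuhjtman's virtual agent, which sells $G_c(r_c)$ units of the outgoing token. It is a sell order by Examples \ref{ex:orders} (II). Apply Theorem \ref{thm:main} (b). The actual swap delivers the same output as the virtual agent. It consumes $h_c(r_c)\le G_c(r_c)/r_c$ units of the incoming token, because $f_c(x)-r_cx$ vanishes at $x=0$. So no balance decreases.
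\end{proof}

\begin{Remark}
A constant-product pool with reserves $x,y$ and fee factor $\eta\le1$ has $G(r)=\max(0,\,y-\sqrt{xyr/\eta})$. It meets the hypotheses whenever $U\ge y$. If the batch also has a product-maximizing AMM with reserves at least $2/U$ between one token and each of the others, Theorem \ref{thm:main} (a) gives the exact Walraswap prices within relative error $\eps$.
\end{Remark}

\subsection{Exchange economies}

\begin{Corollary}\label{cor:AD}
Let each consumer $a$ have a nonzero endowment $e^a\ge0$, with entries at most $U$, and a WGS demand $x^a$ given by an oracle. Suppose that $x^a$ involves fewer than $k$ goods, and that its expenditure shares $p_jx^a_j/b$ are $U$-Lipschitz in $(\log p,\log b)$. Let $m$ be the total number of nonzero endowment entries. Within the expected bound (\ref{eq:time}), we can find $p>0$ such that
$$\sum_ax^a_j(p,\,p\cdot e^a)\le(1+\eps)\sum_ae^a_j+\eps\qquad\text{for every good }j.$$
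\end{Corollary}

\begin{proof}
Create a token for each consumer $a$, and the order of Examples \ref{ex:orders} (III) selling one unit of it. For each good $j$ that $a$ owns, add a market order selling $(1+\eps)e^a_j$ units of $j$ for token $a$. Apply Theorem \ref{thm:main} (b).

The inequality for token $a$ reads $(1+\eps)\,p\cdot e^a/p_a\le1+\eps$, so $p\cdot e^a\le p_a$. Since demand is nondecreasing in income, $x^a(p,p\cdot e^a)\le x^a(p,p_a)$. The inequality for good $j$ now gives the claim.
\end{proof}

In Corollary \ref{cor:AD}, every consumer receives exactly the bundle demanded at the true income. Only market clearing is approximate.

\end{document}
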